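\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}

\def\trans{^{\scriptscriptstyle\intercal}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\d{\mathrm{d}}
\def\eps{\varepsilon}
\def\Ec{\mathcal{E}}
\def\Nc{\mathcal{N}}
\def\Zc{\mathcal{Z}}
\def\Wc{\mathcal{W}}
\def\Cc{\mathcal{C}}
\def\Dc{\mathcal{D}}
\def\lin{\mathrm{lin}}
\def\stat{\mathrm{stat}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Sharp error analysis of decentralized policies for exploratory linear quadratic mean-field control with common noise}
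\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy gradient theory for linear quadratic mean-field control with common noise rests on the optimality of Gaussian policies with linear mean. These policies take the conditional mean of the population as an input. We study the same continuous-time discounted problem when each agent sees only its own trajectory, and determine how the resulting loss depends on the size $\eps$ of the idiosyncratic noise. Let $\beta$ be the discount rate and $\chi$ the growth rate of an individual deviation under the gain that is optimal for the mean. In every dimension, linear policies attain the optimal order of the loss if and only if $\chi\le\beta$. When $\chi>\beta$, the best linear policy, with arbitrary memory and time dependence, loses $\eps^{\beta/\chi}$, while a policy that rounds the state to a lattice loses at most $\eps^{2\chi/(3\chi-\beta)}$. We prove a matching lower bound over all measurable randomized policies, under a spectral condition that is automatic in dimension one. The loss of stationary linear policies does not even tend to zero once $\chi>\beta/2$.
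\end{abstract}

\vspace{3mm}
\noindent{\bf Key words}: Mean-field control; common noise; linear-quadratic; decentralized information; Witsenhausen's counterexample; quantization; lower bounds.

\tableofcontents

\section{Introduction}

A policy gradient (PG) method searches within a prescribed class of policies, so a convergence theorem is useful only if the class contains a good policy. In linear quadratic (LQ) control this is guaranteed by the Riccati equation, which is one reason why LQ models are the standard test case for reinforcement learning.

Mean-field control (MFC) describes a large population of cooperating agents. For LQ MFC with common noise, PG methods were shown to converge in \cite{CLT} in discrete time and in \cite{WHYW} in continuous time. Frikha, Pham and Song \cite{FPS} gave a model-free error analysis for the discounted problem with entropy regularization. All three papers use policies whose mean action is
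\[
\theta\big(X_t-\E_0[X_t]\big)+\zeta\,\E_0[X_t],
\]
where $\E_0[X_t]$ is the conditional mean of the population given the common noise. Recent work beyond the LQ case also lets the policy read the population distribution, see e.g.\ \cite{MPR,RWYZ}.

Without common noise this input is deterministic and can be computed in advance. With common noise it has to be measured and sent to every agent for as long as the policy is in use. An agent left to itself sees only the sum of its deviation and the mean, and these call for different gains. In this paper we ask how much is lost when the conditional mean is not observed, and whether linear policies are still the right class in which to learn.

\paragraph{Our main contributions.} We work in the model of \cite{FPS}, with idiosyncratic volatility of size $\eps$. Let $(\theta^*,\zeta^*)$ be the optimal gains, $B$ the individual drift matrix and $D$ the control matrix. The answers are governed by the largest real part $\chi$ of the eigenvalues of $B+D\zeta^*$, a matrix that plays no role when the mean is observed. The table gives the order of the smallest possible loss as $\eps\to0$.

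\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|}
\hline
Policies using the agent's own trajectory & $\chi<\beta/2$ & $\beta/2<\chi\le\beta$ & $\chi>\beta$\\
\hline
stationary linear, any memory & $\eps^2$ & $\ge c>0$ & $\ge c>0$\\
all linear & $\eps^2$ & $\eps^{\beta/\chi}$ & $\eps^{\beta/\chi}$\\
all measurable and randomized & $\eps^2$ & $\eps^{\beta/\chi}$ & $\eps^{2\chi/(3\chi-\beta)}$\\
\hline
\end{tabular}
\end{center}

The orders are exact up to constants when the leading eigenvalues are semisimple. The lower bound in the bottom right entry also requires that no eigenvalue has real part in $[\beta/2,\beta]$. Both conditions are automatic in dimension one.

\begin{itemize}
\item We find the exact order of the loss for linear policies (Theorem \ref{thm:linear}). This is a floor for every learning algorithm over such policies, including recurrent ones, whatever its number of samples.
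\item We show that linear policies have the optimal order if and only if $\chi\le\beta$ (Theorem \ref{thm:main}). Above this threshold a rounding policy is better by a power of $\eps$. As $\beta/\chi\to0$ its exponent tends to $2/3$, while the linear exponent tends to $0$.
\item We prove that rounding has the optimal order among all policies. An information inequality gives only the lower bound $c\eps$. The sharp bound comes from counting, along one-parameter families of signals, the intervals on which the population mean changes by a fixed amount. These intervals multiply faster than the discount unless the policy pays to remove them.
\end{itemize}

\paragraph{Related works.} Linear policies are optimal in LQ mean-field teams when the mean field is shared \cite{AM}. Symmetry and large population limits of decentralized teams are studied in \cite{SY}, and MFC with a common hidden state and decentralized observations in \cite{BK}.

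That nonlinear policies can beat linear ones under decentralized information goes back to Witsenhausen \cite{Wit}. Mitter and Sahai \cite{MS} showed that quantization makes the ratio unbounded, and lattice strategies were proved optimal within a constant factor in \cite{GPS}; see \cite{PS} for a scalar infinite horizon problem with two controllers. We take the idea of quantizing from these works. There it lets one controller signal to another. Here a single agent has no influence on the others, and rounding serves to make their estimates agree. We are not aware of an earlier separation, threshold or sharp rate of this kind in LQ MFC. Our auxiliary stabilizing policy uses the known principle that periodic and sampled-data feedback can stabilize several systems at once \cite{KPT,Kab}.

\paragraph{Outline.} Section \ref{sec:problem} states the problem. Section \ref{sec:linear} treats linear policies, and Section \ref{sec:nonlinear} contains the rounding policy and the main theorem. Section \ref{sec:example} gives an example. The longer proofs are in the Appendix.

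\paragraph{Notations.}
\begin{itemize}
\item $|\cdot|$ is the Euclidean or operator norm, $|x|_R^2=x\trans Rx$, and $\|\cdot\|_2$ is the norm of $L^2(\P)$. A matrix is stable if its eigenvalues have negative real parts.
\item The letters $c,C$ denote positive constants that may change from line to line. They depend on the model coefficients, but not on $\eps$ or on the policy. We write $f\asymp g$ if $cg\le f\le Cg$ for all small $\eps>0$.
\end{itemize}

\section{Problem formulation}\label{sec:problem}

\subsection{Setup and preliminaries}

Let $W$ (idiosyncratic noise) and $W^0$ (common noise) be $d$-dimensional Brownian motions, and let $U$ be a uniform random variable, the private seed of the agent. The three are independent. We write $\E_0$ and $\P_0$ for conditioning on $W^0$. A randomized control is a progressively measurable process $\pi_t$ of probability measures on $\R^m$, with density $\mathsf p_t$, finite second moment and mean $a_t$. The state solves
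\begin{equation}\label{eq:X}
\d X_t=\big(BX_t+\bar B\,\E_0[X_t]+Da_t\big)\d t+\eps\gamma\,\d W_t+\gamma_0\,\d W^0_t,\qquad X_0=x_0\in\R^d.
\end{equation}
Put $Z_t=\E_0[X_t]$, $Y_t=X_t-Z_t$ and $\hat B=B+\bar B$. For $\beta,\lambda>0$, the cost is
\[
J(\pi)=\E\int_0^\infty e^{-\beta t}\Big(Y_t\trans QY_t+Z_t\trans\hat QZ_t+\int\big(|\mathsf a|_R^2+\lambda\log\mathsf p_t(\mathsf a)\big)\pi_t(\d\mathsf a)\Big)\d t,
\]
where $Q,\hat Q$ are positive semidefinite and $R$ is positive definite. A control is \emph{admissible} if
\[
\E\int_0^\infty e^{-\beta t}\big(|X_t|^2+|a_t|^2\big)\d t<\infty.
\]
When $Q,\hat Q>0$, every control with finite cost is admissible.

\begin{Assumption}\label{ass:model}
The matrices $\gamma$ and $\gamma_0$ are invertible. The Riccati equations
\begin{align*}
-\beta K+KB+B\trans K+Q-KDR^{-1}D\trans K&=0,\\
-\beta\Lambda+\Lambda\hat B+\hat B\trans\Lambda+\hat Q-\Lambda DR^{-1}D\trans\Lambda&=0
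\end{align*}
have symmetric solutions such that $A-\frac\beta2I$ and $\hat A-\frac\beta2I$ are stable, where
\[
\theta^*=-R^{-1}D\trans K,\qquad\zeta^*=-R^{-1}D\trans\Lambda,\qquad A=B+D\theta^*,\qquad\hat A=\hat B+D\zeta^*.
\]
\end{Assumption}

The condition on the Riccati equations holds under the assumptions of \cite{FPS}, see Lemma 2.1 there. Let
\[
J^*=\frac{\eps^2}{\beta}\mathrm{tr}(\gamma\trans K\gamma)+x_0\trans\Lambda x_0+\frac1\beta\mathrm{tr}(\gamma_0\trans\Lambda\gamma_0)+\upsilon(\lambda),\qquad\upsilon(\lambda)=\frac{\lambda}{2\beta}\log\frac{\det R}{(\pi\lambda)^m}.
\]
The following standard identity shows that $J^*$ is the optimal cost with full information.

\begin{Lemma}\label{lem:gap}
Set $u_t=a_t-\theta^*Y_t-\zeta^*Z_t$ and $\Ec(a)=\E\int_0^\infty e^{-\beta t}|u_t|_R^2\,\d t$. Then
\begin{equation}\label{eq:YZ}
\d Y_t=\big(AY_t+D(u_t-\E_0u_t)\big)\d t+\eps\gamma\,\d W_t,\qquad\d Z_t=\big(\hat AZ_t+D\,\E_0u_t\big)\d t+\gamma_0\,\d W^0_t.
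\end{equation}
The control is admissible if and only if $\Ec(a)<\infty$, and in that case
\[
J(\pi)-J^*=\Ec(a)+\lambda\,\E\int_0^\infty e^{-\beta t}\,\mathrm{KL}\Big(\pi_t\,\Big|\,\Nc\big(a_t,\tfrac\lambda2R^{-1}\big)\Big)\d t.
\]
\end{Lemma}

\begin{proof}
Conditioning \eqref{eq:X} on $W^0$ gives \eqref{eq:YZ}, and the criterion for admissibility follows by stability. The inner integral in $J$ equals $|a_t|_R^2+\beta\upsilon(\lambda)$ plus $\lambda$ times the displayed relative entropy. Apply It\^o's formula to $e^{-\beta t}(Y_t\trans KY_t+Z_t\trans\Lambda Z_t)$, use the Riccati equations, and let $t\to\infty$ along a sequence on which $e^{-\beta t}\E|X_t|^2\to0$. What remains of the quadratic cost is the discounted integral of
\[
\E|a_t-\E_0a_t-\theta^*Y_t|_R^2+\E|\E_0a_t-\zeta^*Z_t|_R^2=\E|u_t|_R^2.\qedhere
\]
\end{proof}

Whatever the agent observes, it is therefore best to take $\pi_t=\Nc(a_t,\frac\lambda2R^{-1})$. We do so, and identify a control with its mean.

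\subsection{Decentralized perspective and reparametrization}

An agent who knows its past states and controls knows the process
\[
O_t=X_t-x_0-\int_0^t(BX_r+Da_r)\,\d r,
\]
and can recover its states from $O$ and its controls. By \eqref{eq:X},
\begin{equation}\label{eq:O}
O_t=S_t+\eps\gamma W_t,\qquad S_t=\int_0^t\bar BZ_r\,\d r+\gamma_0W_t^0.
\end{equation}
Thus each agent sees a privately perturbed copy of one common signal $S$, and the law of $S$ depends on the policy.

\begin{Definition}
A \emph{decentralized policy} is an admissible control of the form $a_t=\varphi_t(O,U)$, where $\varphi$ is jointly measurable and $\varphi_t$ depends on the path only up to time $t$. It is \emph{linear} if
\[
a_t=k^0_t+\int_0^tk(t,r)\,\d O_r
\]
for deterministic, locally square integrable $k^0$ and $k$. It is \emph{stationary linear} if in addition $k(t,r)$ depends only on $t-r$. The infima of $\Ec(a)$ over these three classes are denoted by
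\[
\Delta(\eps)\le\Delta_\lin(\eps)\le\Delta_\stat(\eps).
\]
\end{Definition}

The first class contains every admissible feedback of the agent's own trajectory for which the state equation can be solved causally in terms of $O$. The third contains static gains and all linear time-invariant controllers with an internal state. Our lower bounds also cover policies with a public seed independent of the noises, by conditioning on that seed.

We set
\[
G=\zeta^*-\theta^*,\qquad H=B+D\zeta^*=A+DG=\hat A-\bar B,
\]
and let $\chi$ be the largest real part of an eigenvalue of $H$. If $\eps=0$, then $X=Z$ and the policy $a=\zeta^*X$ loses nothing. If $\eps>0$, the same policy gives $\d Y=HY\d t+\eps\gamma\,\d W$, so individual deviations grow at rate $\chi$. Assumption \ref{ass:model} does not prevent $\chi$ from being large.

\begin{Assumption}\label{ass:H}
$G\neq0$. If $\chi\ge\beta/2$, the eigenvalues of $H$ with real part $\chi$ are semisimple, so that $|e^{tH}|\le Ce^{\chi t}$ for $t\ge0$.
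\end{Assumption}

Both assumptions are in force from now on. If $G=0$ the optimal policy is already decentralized. Semisimplicity is used only to obtain bounds up to constants, see Remark \ref{rem:jordan}.

\section{Linear policies}\label{sec:linear}

\subsection{An information bound}

To cancel its idiosyncratic noise an agent must learn something about it, and it can learn little while the population stays close together. This gives a first lower bound, valid for all policies.

\begin{Proposition}\label{prop:info}
For all small $\eps$,
\[
\Delta(\eps)\ \ge\ c\begin{cases}\eps^2&\text{if }\chi<\beta/2,\\ \eps^2\log(1/\eps)&\text{if }\chi=\beta/2,\\ \eps^{\beta/\chi}&\text{if }\beta/2<\chi\le\beta,\\ \eps&\text{if }\chi>\beta.\end{cases}
\]
\end{Proposition}

\begin{proof}
See Appendix \ref{app:info}.
\end{proof}

\subsection{Exact rate for linear policies}

Fix $\alpha\in(0,\beta/2)$ larger than the real parts of all eigenvalues of $A$ and $\hat A$. Fix a period $\tau$ so large that, with $q=e^{\alpha\tau}$,
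\begin{equation}\label{eq:tau}
|e^{\tau A}|\le q/2,\qquad|\mathsf M|\le q/2,\qquad\text{where }\ \mathsf M=e^{\tau A}+\int_0^\tau e^{(\tau-r)A}DG\,e^{r\hat A}\,\d r.
\end{equation}
Let $t_k=k\tau$. The \emph{safe rule} on $[t_k,t_{k+1})$ is
\begin{equation}\label{eq:safe}
a_t=\theta^*X_t+G\,e^{(t-t_k)\hat A}X_{t_k}.
\end{equation}
The agent takes its last sampled state as an estimate of the mean and propagates it without further observations. This rule has finite cost, but its response to the common noise is late. One can postpone it by using $a=\zeta^*X$ until deviations have become of order one. For $\chi\ge\beta/2$ this turns out to be the best that a linear policy can do, up to a constant.

\begin{Theorem}[Linear policies]\label{thm:linear}
We have
\[
\Delta_\lin(\eps)\asymp\begin{cases}\eps^2&\text{if }\chi<\beta/2,\\ \eps^2\log(1/\eps)&\text{if }\chi=\beta/2,\\ \eps^{\beta/\chi}&\text{if }\chi>\beta/2.\end{cases}
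\]
If $\chi<\beta/2$, then $\Delta_\stat(\eps)\asymp\eps^2$. If $\chi>\beta/2$, then $\inf_{\eps>0}\Delta_\stat(\eps)>0$.
\end{Theorem}

\begin{proof}
For $\chi<\beta/2$, the stationary policy $a=\zeta^*X$ has $u=GY$ and $\Ec\le C\eps^2$. The other upper bounds are proved in Appendix \ref{app:linup}. The lower bounds on $\Delta_\lin$ for $\chi\le\beta$ follow from Proposition \ref{prop:info}. The two remaining lower bounds are proved in Appendix \ref{app:linlow}.
\end{proof}

\section{Nonlinear policies}\label{sec:nonlinear}

\subsection{The rounding policy}

Let $\chi\ge\beta/2$. Choose a mesh $\delta$ with $\eps\le\delta\le e^{-\chi\tau}$ and a sequence of offsets $\vartheta_k\in[0,1)^d$, the same for all agents. Set
\begin{equation}\label{eq:par}
\eps_k=\eps q^k,\qquad\delta_k=\delta q^k,\qquad n_0=\Big\lfloor\frac{\log(1/\delta)}{\chi\tau}\Big\rfloor\ge1.
\end{equation}
The cells of step $k$ are the cubes $\delta_k(n+\vartheta_k+[0,1)^d)$, $n\in\mathbb Z^d$. Let $\mathrm{rem}_k(x)$ be $x$ minus the center of its cell, and let $\mathrm{dist}_k(x)$ be the distance from $x$ to the union of the cell boundaries. Each agent runs the following policy.

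\medskip
\noindent\textbf{Rounding policy.} For $k=0,1,2,\dots$:
\begin{enumerate}
\item At time $t_k$, record the deadline $\sigma_k=k+n_0+\lfloor\mathrm{dist}_k(X_{t_k})/\eps_k\rfloor$.
\item If $k<\min_{j\le k}\sigma_j$, use on $[t_k,t_{k+1})$ the \emph{rounding rule}
\begin{equation}\label{eq:round}
a_t=\zeta^*X_t-G\,e^{(t-t_k)A}\,\mathrm{rem}_k(X_{t_k}).
\end{equation}
\item Otherwise use the safe rule \eqref{eq:safe}.
\end{enumerate}
The agent thus switches once, at step $\sigma=\min_{j\ge0}\sigma_j$. In \eqref{eq:round} it treats the center of its cell as the population mean and the remainder as its own deviation.

\begin{Proposition}\label{prop:round}
Let $\chi>\beta/2$. If the offsets are drawn independently and uniformly, the average of $\Ec(a)$ over the offsets is at most
\[
C\big(\delta^2+\eps\,\delta^{\beta/\chi-1}\big),
\]
where $C$ does not depend on $\eps$ or $\delta$. In particular, some deterministic choice of offsets satisfies this bound.
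\end{Proposition}

\begin{proof}
See Appendix \ref{app:round}.
\end{proof}

\begin{Remark}
The two terms have a simple interpretation. Agents in the same cell make the same error of size $\delta$ about the mean. A shared error does not push them apart, and it costs $\delta^2$. With probability about $\eps/\delta$ per step, the population straddles a cell boundary and splits. The split grows from $\delta$ to $1$ in time $\chi^{-1}\log(1/\delta)$, so its cost is discounted by $\delta^{\beta/\chi}$.
\end{Remark}

\subsection{Optimal rate among all policies}

\begin{Proposition}\label{prop:sharp}
Suppose that $\chi>\beta$ and that no eigenvalue of $H$ has real part in $[\beta/2,\beta]$. Then $\Delta(\eps)\ge c\,\eps^{2\chi/(3\chi-\beta)}$ for all small $\eps$.
\end{Proposition}

\begin{proof}
See Appendix \ref{app:sharp}.
\end{proof}

We can now state the main result.

\begin{Theorem}[The cost of not observing the conditional mean]\label{thm:main}
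Under Assumptions \ref{ass:model} and \ref{ass:H}, the following hold in every dimension.
\begin{enumerate}
\item[(i)] If $\chi\le\beta$, then $\Delta(\eps)\asymp\Delta_\lin(\eps)$.
\item[(ii)] If $\chi>\beta$, then for all small $\eps$
\[
c\,\eps\le\Delta(\eps)\le C\eps^{\frac{2\chi}{3\chi-\beta}}\qquad\text{and}\qquad\frac{\Delta_\lin(\eps)}{\Delta(\eps)}\ge c\,\eps^{-\frac{(\chi-\beta)(2\chi-\beta)}{\chi(3\chi-\beta)}}.
\]
\item[(iii)] If $\chi>\beta$ and no eigenvalue of $H$ has real part in $[\beta/2,\beta]$, in particular if $\chi>\beta$ and $d=1$, then
\[
\Delta(\eps)\asymp\eps^{\frac{2\chi}{3\chi-\beta}}.
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
Part (i) and the bound $\Delta\ge c\eps$ follow from Proposition \ref{prop:info} and Theorem \ref{thm:linear}. For the upper bound in (ii), take $\delta=\eps^{\chi/(3\chi-\beta)}$ in Proposition \ref{prop:round}. Comparing with $\Delta_\lin\asymp\eps^{\beta/\chi}$ gives the bound on the ratio. Proposition \ref{prop:sharp} then gives (iii).
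\end{proof}

\begin{Remark}
When $\chi>\beta$ and another eigenvalue has real part in $[\beta/2,\beta]$, part (ii) shows that linear policies have the wrong order, but we do not determine the exact exponent of $\Delta$. Our results concern the mean-field limit, and the rounding policy is built from the model coefficients. We do not study finite populations or the sample complexity of learning this policy.
\end{Remark}

\section{Example}\label{sec:example}

Consider agents on the line who are repelled from their mean and want to stay together:
\[
\d X_t=\big(X_t-\E_0[X_t]+a_t\big)\d t+\eps\,\d W_t+\d W_t^0,
\]
with $Q=R=1$ and $\hat Q=0$. Here $\hat B=0$, $\zeta^*=0$ and $\chi=1$, while $-\theta^*=K=1-\frac\beta2+\sqrt{(1-\frac\beta2)^2+1}$. For $\beta<1$, the smallest value of the quadratic cost $J-\upsilon(\lambda)$ is as follows.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|}
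\hline
mean observed & all decentralized & linear & stationary linear\\
\hline
$K\eps^2/\beta$ & $\asymp\eps^{2/(3-\beta)}$ & $\asymp\eps^\beta$ & $\ge c>0$\\
\hline
\end{tabular}
\end{center}

So the ratio of the quadratic costs themselves is unbounded. For $\beta=1/10$, the optimal exponent is $20/29$ and the linear exponent is $1/10$. By continuity, $\chi>\beta$ still holds for small $\hat Q>0$, so the separation in Theorem \ref{thm:main} also occurs under the strict positivity assumptions of \cite{FPS}. The coefficients of the numerical example in that paper give $\chi\approx0.1$ and $\beta=20$, which is in the first regime.

\appendix

\section{Proofs of the upper bounds}

Throughout this appendix $\chi\ge\beta/2$ and $b=e^{-\beta\tau}$, so that $bq^2<1$ and $1<q<e^{\chi\tau}$. We treat the rounding policy together with its \emph{linear variant}. The latter is defined by taking $\delta=\eps$ in \eqref{eq:par}, replacing $\mathrm{rem}_k$ by $0$, and setting $\sigma=n_0$.

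\subsection{Auxiliary results}

We first check that the closed loop exists. For a continuous input path $o$, the policy determines a state path $X(o)$, one period after another, and $\sup_{r\le t}|X_r(o)|\le C_t(1+\sup_{r\le t}|o_r|)$. Hence $\Zc_t(s)=\E[X_t(s+\eps\gamma W)]$ has linear growth in $s$. By the Cameron--Martin formula, on bounded sets of paths,
\[
|\Zc_t(s)-\Zc_t(s')|\le C_{t,\eps}\big\|\tfrac{\d}{\d r}(s-s')\big\|_{L^2(0,t)}
\]
whenever $s-s'$ is absolutely continuous and vanishes at $0$. The Picard iteration for $S=\gamma_0W^0+\int_0^\cdot\bar B\Zc_r(S)\d r$ therefore converges for every path of $W^0$. It gives a solution adapted to $W^0$, with finite moments on bounded intervals.

Let $X^\circ=X(S)$ be the state of a \emph{reference agent}, who runs the same policy on the signal $S$ without idiosyncratic noise. Its deadlines $\sigma_j^\circ$ and switching step $\sigma^\circ$ are functions of $W^0$. Write $\|\cdot\|_0=(\E_0|\cdot|^2)^{1/2}$ and
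\[
F_k=X_{t_k}-X^\circ_{t_k},\qquad f_k=\|F_k\|_0,\qquad\omega_k=\sup_{t\in[t_k,t_{k+1}]}|W_t-W_{t_k}|,
\]
and define $\omega_k^0$ in the same way from $W^0$. Note that $\|Y_{t_k}\|_0\le f_k$ and $|X^\circ_{t_k}-Z_{t_k}|\le f_k$.

\begin{Lemma}\label{lem:period}
We have
\begin{equation}\label{eq:costsum}
\Ec(a)\le C\delta^2+C\sum_{k\ge0}b^k\big(\E f_k^2+\P(\sigma\le k)\big).
\end{equation}
Moreover, with $O(x)$ denoting a vector of norm at most $Cx$:
\begin{enumerate}
\item[(a)] if $k<\sigma\wedge\sigma^\circ$, then $F_{k+1}=e^{\tau H}F_k+O(\delta_k+\eps\omega_k)$;
\item[(b)] for the rounding policy, if $k<\sigma\wedge\sigma^\circ$ and $X_{t_k}$, $X^\circ_{t_k}$ lie in the same cell, then $F_{k+1}=e^{\tau A}F_k+O(\eps\omega_k)$;
\item[(c)] if $k\ge\sigma\vee\sigma^\circ$, then $F_{k+1}=\mathsf MF_k+O(\eps\omega_k)$;
\item[(d)] in all cases, $|F_{k+1}|\le C(|F_k|+f_k+\delta_k+\omega_k^0+\eps\omega_k)$.
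\end{enumerate}
\end{Lemma}

\begin{proof}
On $[t_k,t_{k+1})$ let $N_t=Z_t-e^{(t-t_k)\hat A}Z_{t_k}$. The two rules give
\begin{equation}\label{eq:u}
u_t=\begin{cases}G\big(Y_t-e^{(t-t_k)A}\mathrm{rem}_k(X_{t_k})\big)&\text{if }k<\sigma,\\ G\big(e^{(t-t_k)\hat A}Y_{t_k}-N_t\big)&\text{if }k\ge\sigma.\end{cases}
\end{equation}
With $P_k=\P_0(\sigma\le k)^{1/2}\le1$, it follows that
\[
\|u_t\|_0\le C\big(\|Y_t\|_0+f_k+\delta_k+P_k|N_t|\big).
\]
The process $N$ solves the second equation in \eqref{eq:YZ} with $N_{t_k}=0$. Apply Gronwall's lemma to $\|Y_t\|_0+P_k|N_t|$, using $\eps\le\delta_k$, and then insert the result in the equation for $N$. This yields
\begin{equation}\label{eq:ubound}
\|u_t\|_0\le C(f_k+\delta_k+P_k\omega_k^0),\qquad|N_t|\le C(f_k+\delta_k+\omega_k^0).
\end{equation}
Since $P_k$ is independent of $\omega_k^0$ and $bq^2<1$, we obtain \eqref{eq:costsum}.

Statements (a)--(c) follow by subtracting the equations of the two agents, in which $S$ cancels. In (b) the remainders differ by exactly $F_k$. The noiseless difference equation is then $\dot x=Hx-DGe^{(t-t_k)A}F_k$, and its solution is $e^{(t-t_k)A}F_k$ because $H-DG=A$.

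For (d), insert \eqref{eq:u} and \eqref{eq:ubound} in the equation for $Y$. Gronwall's lemma gives, pathwise,
\[
|Y_{t_{k+1}}|\le C\big(|Y_{t_k}|+f_k+\delta_k+\omega_k^0+\eps\omega_k\big).
\]
The same bound holds for $X^\circ-Z$, which solves the same equation with its own control and without $W$. As $|Y_{t_k}|\le|F_k|+f_k$, adding the two bounds proves (d).
\end{proof}

\subsection{Proof of the upper bounds in Theorem \ref{thm:linear}}\label{app:linup}

For the linear variant, $\sigma=\sigma^\circ=n_0$ and $\eps e^{\chi\tau n_0}\le1$. By (a) and (c),
\[
f_k\le C\eps e^{\chi\tau k}\quad(k\le n_0),\qquad f_k\le Cq^{k-n_0}\quad(k\ge n_0).
\]
Hence \eqref{eq:costsum} gives
\[
\Ec(a)\le C\eps^2\sum_{k\le n_0}e^{(2\chi-\beta)\tau k}+Cb^{n_0}.
\]
This is at most $C\eps^{\beta/\chi}$ if $\chi>\beta/2$, and at most $C\eps^2\log(1/\eps)$ if $\chi=\beta/2$.\qed

\subsection{Proof of Proposition \ref{prop:round}}\label{app:round}

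The offsets are fixed until Step 4. Let $\Gamma=C_1(1+\sup_kq^{-k}\omega_k)$ for a large constant $C_1\ge1$. This variable is independent of $W^0$ and has all exponential moments.

\medskip\noindent\emph{Step 1. The two agents switch at nearly the same time.} Let $k^*$ be the first $k$ such that either $k\ge\sigma\wedge\sigma^\circ$, or $X_{t_k}$ and $X^\circ_{t_k}$ lie in different cells. By (b) and \eqref{eq:tau}, if $C_1$ is large enough,
\begin{equation}\label{eq:agree}
|F_k|\le\Gamma\eps_k\qquad(k\le k^*).
\end{equation}
Since $\mathrm{dist}_j$ is $1$-Lipschitz, $|\sigma_j-\sigma_j^\circ|\le2\Gamma$ for $j\le k^*$. We claim that
\begin{equation}\label{eq:sigma}
|\sigma-\sigma^\circ|\le3\Gamma,\qquad k^*\ge\sigma^\circ-n_0-2\Gamma.
\end{equation}
If $k^*=\sigma\wedge\sigma^\circ$, the smaller of the two minima is attained at an index $j\le k^*$. The larger is then at most $k^*+2\Gamma$, and \eqref{eq:sigma} follows.

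Otherwise a cell boundary separates the two states at step $k^*$. By \eqref{eq:agree}, both $\sigma_{k^*}$ and $\sigma^\circ_{k^*}$ are at most $k^*+n_0+\Gamma$. All later deadlines exceed $k^*+n_0$. So $\sigma$ lies between $\min_{j\le k^*}\sigma_j-\Gamma$ and $\min_{j\le k^*}\sigma_j$, and likewise for $\sigma^\circ$. This proves \eqref{eq:sigma} again.

\medskip\noindent\emph{Step 2. A pathwise bound.} Put
\[
\Xi=q^{\sigma^\circ-n_0}\ge1,\qquad\psi(n)=\min(e^{\chi\tau n},q^n)\quad(n\in\mathbb Z).
\]
For $k^*\le k\le\sigma\wedge\sigma^\circ$, (a) and \eqref{eq:agree} give $|F_k|\le C\Gamma\delta q^{k^*}e^{\chi\tau(k-k^*)}$. This bound decreases in $k^*$. By \eqref{eq:sigma} and $\delta e^{\chi\tau n_0}\le1$, it is at most $e^{C\Gamma}\,\Xi\,\psi(k-\sigma^\circ)$.

There are at most $3\Gamma$ steps $j$ with $\sigma\wedge\sigma^\circ\le j<\sigma\vee\sigma^\circ$. They satisfy $|j-\sigma^\circ|\le3\Gamma$, and this inequality implies $\eps_j\le\delta_j\le e^{C\Gamma}\Xi$. We use (d) at these steps, and (c) with \eqref{eq:tau} afterwards. Altogether, for every $k$,
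\begin{equation}\label{eq:path}
|F_k|\le\Gamma\eps_k+e^{C\Gamma}\psi(k-\sigma^\circ)\Big(\Xi+\sum_{j<k}\mathbf 1_{\{|j-\sigma^\circ|\le3\Gamma\}}(f_j+\omega_j^0)\Big).
\end{equation}

\medskip\noindent\emph{Step 3. Closing the loop through the mean field.} The indicator in \eqref{eq:path} is at most $e^{C\Gamma}q^{-2|j-\sigma^\circ|}$. Let $\Omega=\sum_jq^{-2|j-\sigma^\circ|}\omega_j^0$. Taking the norm $\|\cdot\|_0$, we get
\[
f_k\le C\eps_k+C\psi(k-\sigma^\circ)\Big(\Xi+\Omega+\sum_{j<k}q^{-2|j-\sigma^\circ|}f_j\Big).
\]
We have $\sum_nq^{-2|n|}\psi(n)<\infty$ and $\sum_jq^{-2|j-\sigma^\circ|}\eps_j\le C\Xi$. The discrete Gronwall lemma therefore bounds the sum in the last display by $C(\Xi+\Omega)$. Hence
\[
f_k\le C\eps_k+C\psi(k-\sigma^\circ)(\Xi+\Omega).
\]
Since $2\alpha<\beta<2\chi$, the series $\sum_{n\in\mathbb Z}b^n\psi(n)^2$ converges. Also $\sum_kb^k\P_0(\sigma\le k)\le C\,\E_0b^\sigma\le Cb^{\sigma^\circ}$ by \eqref{eq:sigma}. So \eqref{eq:costsum} becomes
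\begin{equation}\label{eq:final}
\Ec(a)\le C\delta^2+C\,\E\big[b^{\sigma^\circ}(\Xi+\Omega)^2\big].
\end{equation}

\medskip\noindent\emph{Step 4. Averaging over the offsets.} We use the classical dithering argument \cite{Sch}, and now let $\E$ include the offsets. The state $X^\circ_{t_j}$ is a function of $W^0$ and $\vartheta_0,\dots,\vartheta_{j-1}$. Given these, its position within its cell is uniform. The variables $\mathrm{dist}_j(X^\circ_{t_j})/\delta_j$ are therefore i.i.d.\ and independent of $W^0$, and each is at most $x$ with probability at most $2dx$.

In particular $\sigma^\circ$ is independent of $W^0$, so $\E[\Omega^2|\sigma^\circ]\le C$. Since $\eps_j/\delta_j=\eps/\delta$,
\[
\E\big[b^{\sigma^\circ}\Xi^2\big]=b^{n_0}\E\big[(bq^2)^{\sigma^\circ-n_0}\big]\le b^{n_0}\sum_{i,j\ge0}(bq^2)^{i+j}\,2d(i+1)\frac\eps\delta\le C\delta^{\beta/\chi}\,\frac\eps\delta.
\]
Together with \eqref{eq:final}, this proves the proposition.\qed

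\section{Proofs of Proposition \ref{prop:info} and of the linear lower bounds}

Fix a decentralized policy and set
\[
\rho^2=\Ec(a)+\eps^2,\qquad w_t=a_t-\zeta^*X_t=u_t-GY_t.
\]
The process $w$ is a nonanticipative functional of $(O,U)$, and
\begin{equation}\label{eq:XH}
\d X_t=(HX_t+Dw_t)\,\d t+\d O_t.
\end{equation}
From \eqref{eq:YZ} and the stability of $A-\frac\beta2I$,
\begin{equation}\label{eq:budget}
\sup_{t\ge0}e^{-\beta t}\E|Y_t|^2+\E\int_0^\infty e^{-\beta t}\big(|Y_t|^2+|w_t|^2\big)\d t\le C\rho^2.
\end{equation}
In proving a lower bound that tends to $0$ with $\eps$, we may assume that $\rho$ is small. If the bound is of larger order than $\eps^2$, it suffices to prove it for $\rho^2$.

\subsection{Auxiliary results: shifting the common signal}\label{app:shift}

Let $g:\R_+\to\R^d$ be smooth and supported in $(0,1)$, with $\int|\gamma^{-1}g|^2=1$. It will be chosen in terms of the model coefficients. Set
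\[
h_t=\int_0^tg_r\,\d r,\qquad\xi=\int_0^1\gamma^{-1}g_r\cdot\d W_r\sim\Nc(0,1).
\]
For a functional $f$ of $(O,U)$ and a deterministic path $s$, write $\bar f(s)=\E f(s+\eps\gamma W,U)$, so that $\E_0f=\bar f(S)$. If $f(s+\eps\gamma W,U)$ is square integrable, the Cameron--Martin formula gives, for all $v\in\R$,
\begin{equation}\label{eq:CM}
\bar f(s+vh)=\E\Big[f(s+\eps\gamma W,U)\exp\Big(\frac v\eps\xi-\frac{v^2}{2\eps^2}\Big)\Big].
\end{equation}
Thus $\bar f$ is continuously differentiable along the line $s+\R h$, and its derivative at $S$ is $\eps^{-1}\E_0[\xi f]$. This also holds for $f$ with values in a Hilbert space. We write $\Zc_t=\bar X_t$, with the value $0$ where the expectation is undefined.

Let $\mu$ be the law of $\gamma_0W^0$. By \eqref{eq:O}, $S$ solves $\d S=\bar B\Zc_t(S)\d t+\gamma_0\d W^0$. Equivalently, $W^0=\mathsf W(S)$, where
\[
\mathsf W_t(s)=\gamma_0^{-1}\Big(s_t-\int_0^t\bar B\Zc_r(s)\,\d r\Big).
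\]
We use the following theorem on processes of diffusion type \cite[Section 7.2]{LS}. If the drift is a nonanticipative functional of the path and is a.s.\ square integrable on $[0,T]$, then the law on $[0,T]$ is absolutely continuous with respect to $\mu$. Its density is the Girsanov exponential on the paths where the drift is square integrable, and zero elsewhere.

Under $\mu$, a path is the sum $s+vh$ of its orthogonal projection $vh$ on the Cameron--Martin direction $h$ and an independent remainder $s$. The coordinate $v$ is Gaussian and depends only on the path on $[0,1]$. Let $\mu^\perp$ be the law of $s$. For $T\ge1$ and nonnegative functionals $\phi$ of the path on $[0,T]$, we obtain
\begin{equation}\label{eq:disint}
\E\phi(S)=\int\mu^\perp(\d s)\int_\R\phi(s+vh)\,p_T(s,v)\,\d v,
\end{equation}
where $p_T$ is the product of the Gaussian density of $v$ and the Girsanov density. On a given line we omit $s$, and write $p_T(v)$, $\Zc_t(v)$, $\bar w_t(v)$ and $\mathsf W(v)$.

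Call a line \emph{$T$-regular} if $\E\int_0^T|\varphi_t(s+vh+\eps\gamma W,U)|^2\d t<\infty$ for a set of $v$ of positive measure. By admissibility the other lines carry no mass, and we put $p_T=0$ on them. On a $T$-regular line, \eqref{eq:CM} shows that $\Zc$ and $\bar w$ are defined on $[0,T]$ for every $v$, and are $C^1$ in $v$. By \eqref{eq:XH}, the difference $z=\Zc(v')-\Zc(v)$ solves
\begin{equation}\label{eq:z}
\dot z_r=Hz_r+D\big(\bar w_r(v')-\bar w_r(v)\big)+(v'-v)g_r,\qquad z_0=0.
\end{equation}
Taking the quotient of the densities gives
\begin{equation}\label{eq:ratio}
\frac{p_T(v')}{p_T(v)}=\exp\Big(-\int_0^T\kappa_r\cdot\d\mathsf W_r(v)-\frac12\int_0^T|\kappa_r|^2\d r\Big),\qquad\kappa=\gamma_0^{-1}\big((v'-v)g-\bar Bz\big).
\end{equation}
By \eqref{eq:z}, $\kappa$ has a square integrable derivative. The first integral is therefore defined pathwise by integration by parts, and the right side is continuous in $(v,v')$. So on almost every regular line we may take $p_T$ positive and continuous, with \eqref{eq:ratio} valid for all $v,v'$.

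The next lemma is a Cram\'er--Rao inequality for this family of shifts.

\begin{Lemma}\label{lem:CR}
Let $n_t=\E[\xi w_t]$. For almost every $t$,
\begin{equation}\label{eq:CR}
|n_t|\le C\|w_t\|_2\Big(\eps^2+\int_0^{t\vee1}\E\big|\E_0[\xi Y_r]\big|^2\d r\Big)^{1/2}.
\end{equation}
Consequently $\int_0^\infty e^{-\beta t}|n_t|\,\d t\le C\rho^2$.
\end{Lemma}

\begin{proof}
Let $T=t\vee1$ and $0<x\le1$. Let $\mathsf H$ be the $L^2$ distance between the square roots of the densities of $S$ and $S-\eps xh$ on $[0,T]$. The inequality $2(1-\sqrt y)\le-\log y$, together with \eqref{eq:ratio} and \eqref{eq:CM}, gives
\[
\mathsf H^2\le\frac12\E\int_0^T|\kappa_r|^2\d r,\qquad\kappa_r=\gamma_0^{-1}\Big(\eps xg_r-\bar B\,\E_0\big[Y_r(e^{x\xi-x^2/2}-1)\big]\Big).
\]
By \eqref{eq:CM}, $\|\bar w_t(S-\eps xh)\|_2\le e^{1/2}\|w_t\|_2$. The Cauchy--Schwarz inequality then gives
\[
\big|\E\big[w_t(e^{-x\xi-x^2/2}-1)\big]\big|=\big|\E\bar w_t(S-\eps xh)-\E\bar w_t(S)\big|\le C\,\mathsf H\,\|w_t\|_2.
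\]
Divide by $x$ and let $x\to0$ to obtain \eqref{eq:CR}. The last claim follows from $|\E_0[\xi Y_r]|^2\le\E_0|Y_r|^2$, the Cauchy--Schwarz inequality and \eqref{eq:budget}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:info}}\label{app:info}

Let $y_t=\E[\xi X_t]=\E[\xi Y_t]$, so that $|y_t|\le\|Y_t\|_2\le C\rho e^{\beta t/2}$. From \eqref{eq:XH} and \eqref{eq:YZ},
\begin{equation}\label{eq:y}
\dot y_t=Hy_t+\eps g_t+Dn_t=Ay_t+\eps g_t+D\,\E[\xi u_t],\qquad y_0=0.
\end{equation}

\noindent\emph{Case $\chi<\beta/2$.} Since $G\ne0$, we can choose $g$ so that $Gy^0$ does not vanish identically on $[0,1]$, where $y^0_t=\int_0^te^{(t-r)A}g_r\d r$. The second form of \eqref{eq:y} gives $|y-\eps y^0|\le C\sqrt{\Ec(a)}$ on $[0,1]$. Now integrate the norm of $Gy_t=\E[\xi u_t]-n_t$ over $[0,1]$ and use Lemma \ref{lem:CR}. We get $c\eps\le C\sqrt{\Ec(a)}+C(\Ec(a)+\eps^2)$, and hence $\Ec(a)\ge c\eps^2$.

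\medskip
In the other cases, take an eigenvalue $\nu$ with real part $\chi$ and a nonzero complex row vector $\ell$ with $\ell H=\nu\ell$. Choose $g$ so that
\begin{equation}\label{eq:cg}
c_g=\int_0^1e^{-\nu r}\ell g_r\,\d r\ne0.
\end{equation}
The first form of \eqref{eq:y} yields, for $T\ge1$,
\begin{equation}\label{eq:key}
c\,\eps\le e^{-\chi T}|y_T|+\int_0^Te^{-\chi t}|n_t|\,\d t.
\end{equation}
By Lemma \ref{lem:CR}, the integral is at most $C\rho^2e^{(\beta-\chi)_+T}$.

\medskip\noindent\emph{Case $\chi>\beta$.} Letting $T\to\infty$ gives $\eps\le C\rho^2$.

\medskip\noindent\emph{Case $\beta/2<\chi\le\beta$.} Taking $e^{\beta T}=\rho^{-2}$ gives $\eps\le C\rho^{2\chi/\beta}$.

\medskip\noindent\emph{Case $\chi=\beta/2$.} We may assume $\rho^2\le\eps^{3/2}$. For $1\le T\le\frac1{2\beta}\log\frac1\eps$, the integral in \eqref{eq:key} is at most $C\eps^{5/4}$, so $e^{-\beta T}|y_T|^2\ge c\eps^2$. Integrating over $T$ and using \eqref{eq:budget} gives $\rho^2\ge c\eps^2\log(1/\eps)$.\qed

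\subsection{Proof of the lower bounds in Theorem \ref{thm:linear}}\label{app:linlow}

\noindent\emph{Linear policies, $\chi>\beta$.} For a linear policy, $Y$ is a function of $W$ alone, so $\E_0[\xi Y_r]=y_r$. Let $T\ge1$ and $y^*=\sup_{t\le T}e^{-\chi t}|y_t|$. By \eqref{eq:CR} and \eqref{eq:budget},
\[
\int_0^Te^{-\chi t}|n_t|\,\d t\le C(\eps+y^*)\int_0^T\|w_t\|_2\,\d t\le C\eta\,(\eps+y^*),\qquad\text{where }\eta=\rho e^{\beta T/2}.
\]
By \eqref{eq:y} and Assumption \ref{ass:H},
\begin{equation}\label{eq:ystar}
y^*\le C\eps+C\eta\,(\eps+y^*).
\end{equation}
Choose $T$ so that $\eta$ is a small enough constant. Then $y^*\le C\eps$, and the integral in \eqref{eq:key} is at most half of the left side. Therefore $\eps\le Ce^{-\chi T}|y_T|\le Ce^{-\chi T}\le C\rho^{2\chi/\beta}$, which is the claim.

\medskip\noindent\emph{Stationary linear policies, $\chi>\beta/2$.} Here $X_t$ is a deterministic function plus $\int_0^t\Phi(t-r)\d O_r$, for a continuous kernel $\Phi$. Then $Y_t=\eps\int_0^t\Phi(t-r)\gamma\,\d W_r$, and admissibility forces $\int_0^\infty e^{-\beta r}|\Phi(r)|^2\d r<\infty$. Solving the Volterra equation for $Z$ gives
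\[
Z_t-\E Z_t=\int_0^t\Psi(t-r)\gamma_0\,\d W_r^0,\qquad\Psi=\Phi+\Phi*(\bar B\Psi).
\]
By \eqref{eq:YZ}, $\int_0^\infty e^{-\beta r}|\Psi(r)-e^{r\hat A}|^2\d r\le C\Ec(a)$. The Laplace transforms $\tilde\Phi$ and $\tilde\Psi$ are thus holomorphic on $\{\mathrm{Re}\,z>\beta/2\}$, and they satisfy
\[
(I-\bar B\tilde\Phi)(I+\bar B\tilde\Psi)=I.
\]
So $\det(I+\bar B\tilde\Psi)$ has no zero in this half-plane. Suppose that $\Ec\to0$ along a sequence of such policies, with arbitrary values of $\eps>0$. These determinants would converge locally uniformly to
\[
\det\big(I+\bar B(zI-\hat A)^{-1}\big)=\frac{\det(zI-H)}{\det(zI-\hat A)}.
\]
The limit has an isolated zero at $\nu$, which contradicts Hurwitz's theorem.\qed

\begin{Remark}\label{rem:jordan}
Without semisimplicity, the upper bounds hold with $\chi$ replaced by any larger number, since they use only the estimate on $|e^{tH}|$. Among the lower bounds, only \eqref{eq:ystar} uses it. Its right side gains a factor $T^d$, and taking $\eta=cT^{-d}$ loses a power of $\log(1/\eps)$. All exponents in Theorems \ref{thm:linear} and \ref{thm:main} are therefore unchanged, up to factors $\eps^{o(1)}$.
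\end{Remark}

\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

\subsection{Strategy of proof}

We keep the notation of the previous appendix. Let $\Pi$ be the real spectral projector of $H$ for the eigenvalues with real part above $\beta$. By hypothesis there are $\chi'>\beta$ and $\alpha'<\beta/2$ such that
\begin{equation}\label{eq:dich}
|e^{-rH}\Pi|\le Ce^{-\chi'r},\qquad|e^{rH}(I-\Pi)|\le Ce^{\alpha'r}\qquad(r\ge0).
\end{equation}
Since $\ell\Pi=\ell$, we may choose $g$ satisfying \eqref{eq:cg} with $\Pi g=g$.

Let $T\ge1$. On a $T$-regular line, a compact interval $I\subset\R$ is a \emph{crossing at time $T$} if the set $\Pi\Zc_T(I)$ has diameter larger than $1/2$. Define
\[
\Cc_T=\sup\Big\{\sum_i\min_{I_i}p_T\ :\ I_1,\dots,I_n\text{ disjoint crossings at time }T,\ n\ge0\Big\}.
\]
Rational endpoints suffice in the supremum, so $\Cc_T$ is a measurable function of the line. Define also
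\[
V_T(v)=\big(e^{\beta(T-r)/2}\bar w_r(v)\big)_{r\le T}\in L^2(0,T),\qquad\Dc_T=\int_\R\|V_T(v)\|\,\|\partial_vV_T(v)\|\,p_T(v)\,\d v,
\]
where $\|\cdot\|$ is the norm of $L^2(0,T)$. Set $\Cc_T=\Dc_T=0$ on the other lines, and write $\langle\cdot\rangle$ for the integral with respect to $\mu^\perp$.

Each crossing satisfies $\int_I|\Pi\partial_v\Zc_T|\d v>1/2$. By \eqref{eq:disint}, \eqref{eq:CM} and \eqref{eq:budget}, we therefore have
\begin{equation}\label{eq:apriori}
\langle\Cc_T\rangle\le\frac C\eps\|Y_T\|_2\le C\,\frac{\rho e^{\beta T/2}}\eps,\qquad
\langle\Dc_T\rangle\le\frac1\eps\,\E\int_0^Te^{\beta(T-r)}|w_r|^2\d r\le C\,\frac{\rho^2e^{\beta T}}\eps.
\end{equation}
The proposition follows from two lemmas. The first says that crossings are created, and the second that they have to be paid for.

\begin{Lemma}\label{lem:create}
If $\rho$ is small and $e^{-\chi T}=\rho$, then $\langle\Cc_T+\Dc_T\rangle\ge c/\rho$.
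\end{Lemma}

\begin{Lemma}\label{lem:pay}
For all $t\ge1$, we have $\langle\Cc_t\rangle\le C\rho^2e^{\beta t}/\eps$.
\end{Lemma}

Indeed, with $T$ as in Lemma \ref{lem:create}, these lemmas and \eqref{eq:apriori} give $c/\rho\le C\rho^{2-\beta/\chi}/\eps$. This is $\rho^2\ge c\,\eps^{2\chi/(3\chi-\beta)}$, as required.

\subsection{Auxiliary results}

Fix $\eta\in(0,1]$. For a point $v$ of a $T$-regular line, define the \emph{exit point}
\[
v^*=\inf\Big\{v'>v\ :\ \big|\Pi\big(\Zc_T(v')-\Zc_T(v)\big)\big|\ge1\ \text{ or }\ \|V_T(v')-V_T(v)\|\ge\eta\Big\},
\]
with $\inf\emptyset=\infty$.

\begin{Lemma}\label{lem:charge}
If the intervals $[v_i,v_i^*]$ are bounded and disjoint, then
\[
\sum_i\min_{[v_i,v_i^*]}p_T\le\Cc_T+4\eta^{-2}\Dc_T.
\]
\end{Lemma}

\begin{proof}
If the first condition holds at $v_i^*$, the interval is a crossing. Otherwise $V_T$ traces a curve whose endpoints are at distance $\eta$. We bound the cost of such a transition in the manner of Modica and Mortola \cite{MM}. In a Hilbert space, the map $x\mapsto\|x\|x$ has derivative of norm at most $2\|x\|$, and it sends points at distance $\eta$ to points at distance at least $\eta^2/2$. Hence $\int_{v_i}^{v_i^*}\|V_T\|\,\|\partial_vV_T\|\,\d v\ge\eta^2/4$. Summing over the two kinds of intervals proves the claim.
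\end{proof}

Next we show that the density cannot drop much before the exit point. For $T\ge t+1$ let
\[
\Wc_{t,T}=e^{-\beta(T-t)}|\mathsf W_T-\mathsf W_t|^2+\int_t^Te^{-\beta(T-r)}|\mathsf W_T-\mathsf W_r|^2\,\d r.
\]
Since $\mathsf W(S)=W^0$, the variable $\Wc_{t,T}(S)$ is independent of $(S_r)_{r\le t}$, and its mean is bounded uniformly in $t$ and $T$. Fix $C_0$ such that
\begin{equation}\label{eq:half}
\P\big(\Wc_{t,T}(S)\le C_0\,\big|\,(S_r)_{r\le t}\big)\ge1/2\qquad\text{for all such }t,T.
\end{equation}

\begin{Lemma}\label{lem:harnack}
There is $c_0>0$, independent of $t$, $T$ and $\eta$, such that the following hold for $v'\in[v,v^*]$.
\begin{enumerate}
\item[(a)] If $(v'-v)e^{\beta T/2}\le1$ and $\Wc_{0,T}(v)\le C_0$, then $p_T(v')\ge c_0\,p_T(v)$.
\item[(b)] If $1\le t\le T-1$ and $\Wc_{t,T}(v)\le C_0$, then $\dfrac{p_T(v')}{p_t(v')}\ge c_0\,\dfrac{p_T(v)}{p_t(v)}$.
\end{enumerate}
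\end{Lemma}

\begin{proof}
Put $t=0$ in case (a). In \eqref{eq:z}, solve for $\Pi z$ backward from $T$, where $|\Pi z_T|\le1$. Solve for $(I-\Pi)z$ forward from $z_0=0$. The forcing by $\bar w$ satisfies
\[
\int_0^Te^{\beta(T-r)}|\bar w_r(v')-\bar w_r(v)|^2\d r\le1.
\]
The forcing $(v'-v)g$ does not affect $(I-\Pi)z$. In case (b) it vanishes on $[t,T]$. In case (a), it and its derivative are bounded in the same weighted norm. By \eqref{eq:dich} and Young's convolution inequality, $\int_t^Te^{\beta(T-r)}|z_r|^2\d r\le C$. Using \eqref{eq:z} once more,
\[
\int_t^Te^{\beta(T-r)}\big(|\kappa_r|^2+|\dot\kappa_r|^2\big)\d r\le C.
\]
The Sobolev inequality on $[t,t+1]$ gives $e^{\beta(T-t)}|\kappa_t|^2\le C$. Hence
\[
\Big|\int_t^T\kappa_r\cdot\d\mathsf W_r\Big|=\Big|\kappa_t\cdot(\mathsf W_T-\mathsf W_t)+\int_t^T\dot\kappa_r\cdot(\mathsf W_T-\mathsf W_r)\,\d r\Big|\le C\,\Wc_{t,T}^{1/2}.
\]
Both claims now follow from \eqref{eq:ratio}.
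\end{proof}

\subsection{Proof of Lemma \ref{lem:create}}

Take $\eta=1$ and $L=C_2\rho$, for a large constant $C_2$ chosen below. For small $\rho$ we have $T\ge1$ and $Le^{\beta T/2}=C_2\rho^{1-\beta/(2\chi)}\le1$. Let
\[
\mathsf m=\int_0^Te^{-\nu r}\ell D\bar w_r\,\d r.
\]
Since $2\chi>\beta$, \eqref{eq:budget} gives $\E|\mathsf m(S)|^2\le C\rho^2$. By \eqref{eq:z},
\begin{equation}\label{eq:m}
e^{-\nu T}\ell\big(\Zc_T(v+L)-\Zc_T(v)\big)=Lc_g+\mathsf m(v+L)-\mathsf m(v).
\end{equation}
Split the event $\{\Wc_{0,T}\le C_0\}$ into the part $E_1$ where $v^*>v+L$ and the part $E_2$ where $v^*\le v+L$.

On $E_1$, the left side of \eqref{eq:m} has modulus at most $C\rho$, because $\ell=\ell\Pi$. So, for large $C_2$, one of $|\mathsf m(v)|$ and $|\mathsf m(v+L)|$ is at least $L|c_g|/4$. Moreover $p_T(v)\le c_0^{-1}p_T(v+L)$ on $E_1$, by Lemma \ref{lem:harnack}(a). Translating $v$ in \eqref{eq:disint}, we find
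\[
\P(E_1)\le(1+c_0^{-1})\,\P\big(|\mathsf m(S)|\ge L|c_g|/4\big)\le C/C_2^2.
\]
Fix $C_2$ so that this is at most $1/4$. Then $\P(E_2)\ge1/4$ by \eqref{eq:half}.

Now fix a line and $x\in[0,2L)$. For the points $v\in x+2L\mathbb Z$ that belong to $E_2$, the intervals $[v,v^*]$ are disjoint. Lemmas \ref{lem:harnack}(a) and \ref{lem:charge} give
\[
c_0\sum_{v\in x+2L\mathbb Z}p_T(v)\mathbf 1_{E_2}(v)\le\Cc_T+4\Dc_T.
\]
Integrating over $x$ and over the lines yields $c_0/4\le2L\,\langle\Cc_T+4\Dc_T\rangle$.\qed

\subsection{Proof of Lemma \ref{lem:pay}}

Let $t\ge1$ and $T=t+\tau'$, where $\tau'\ge1$ is a large constant chosen below. By \eqref{eq:dich}, there is an integer $n\ge c_1e^{\chi'\tau'}$, with $c_1$ independent of $\tau'$, such that
\[
|e^{\tau'H}x|\ge2\qquad\text{whenever }x=\Pi x\text{ and }|x|\ge\frac1{4n}.
\]
Choose $\eta=\eta(\tau')\in(0,1]$ so small that $\|V_T(v')-V_T(v)\|\le\eta$ implies
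\[
\Big|\int_t^Te^{(T-r)H}\Pi D\big(\bar w_r(v')-\bar w_r(v)\big)\d r\Big|\le1.
\]
By \eqref{eq:z}, on a $T$-regular line and for $v<v'$,
\begin{equation}\label{eq:exit}
\big|\Pi\big(\Zc_t(v')-\Zc_t(v)\big)\big|\ge\frac1{4n}\qquad\Longrightarrow\qquad v^*\le v'.
\end{equation}

\noindent\emph{Step 1. Choice of base points.} Write $\langle\,\cdot\,|\,t\rangle$ for the conditional expectation under $\mu^\perp$ given the path up to time $t$. In terms of the densities in \eqref{eq:disint}, inequality \eqref{eq:half} reads
\begin{equation}\label{eq:cond}
\big\langle p_T(v)\mathbf 1_{\{\Wc_{t,T}(v)\le C_0\}}\,\big|\,t\big\rangle\ge\tfrac12\,p_t(v)
\end{equation}
for almost every pair $(s,v)$. By Fubini's theorem there is a countable dense set $\mathbb D\subset\R$ such that \eqref{eq:cond} holds $\mu^\perp$-a.s.\ for all $v\in\mathbb D$.

\medskip\noindent\emph{Step 2. Each crossing produces $n$ exits.} Take a finite family of disjoint crossings $I_i$ at time $t$, with rational endpoints, chosen measurably from the path up to time $t$. Put $\mu_i=\min_{I_i}p_t$. On $I_i$, the component of $\Pi\Zc_t$ in some unit direction varies by more than $1/2$. By the intermediate value theorem and continuity, $I_i$ contains $n$ disjoint intervals $[v_{ij},v'_{ij}]$, with endpoints in $\mathbb D$, that satisfy the hypothesis of \eqref{eq:exit}. They are selected from a countable set, so this choice can also be made measurably from the path up to time $t$.

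Suppose that the line is $T$-regular. By \eqref{eq:exit}, the intervals $[v_{ij},v_{ij}^*]$ are disjoint and contained in the $I_i$. Lemmas \ref{lem:harnack}(b) and \ref{lem:charge} give
\[
\Cc_T+4\eta^{-2}\Dc_T\ge c_0\sum_i\sum_{j=1}^n\mu_i\,\frac{p_T(v_{ij})}{p_t(v_{ij})}\,\mathbf 1_{\{\Wc_{t,T}(v_{ij})\le C_0\}}.
\]
On the other lines both sides vanish. By \eqref{eq:cond}, the conditional expectation of the right side is at least $\frac12c_0n\sum_i\mu_i$. Integrating, and taking the supremum over the families, we obtain
\[
\langle\Cc_T\rangle+4\eta^{-2}\langle\Dc_T\rangle\ge\tfrac12c_0c_1e^{\chi'\tau'}\langle\Cc_t\rangle.
\]

\noindent\emph{Step 3. Iteration.} The constants $c_0$ and $c_1$ do not depend on $\tau'$, and $\chi'>\beta$. We can therefore fix $\tau'$ so that $\frac12c_0c_1e^{\chi'\tau'}\ge2e^{\beta\tau'}$. With the second bound in \eqref{eq:apriori}, this gives
\[
e^{-\beta t}\langle\Cc_t\rangle\le\tfrac12\,e^{-\beta(t+\tau')}\langle\Cc_{t+\tau'}\rangle+C\rho^2/\eps\qquad(t\ge1).
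\]
By the first bound in \eqref{eq:apriori}, $e^{-\beta t}\langle\Cc_t\rangle$ is bounded in $t$. Iterating the last inequality gives $e^{-\beta t}\langle\Cc_t\rangle\le2C\rho^2/\eps$. This proves Lemma \ref{lem:pay}, and with it Proposition \ref{prop:sharp}.\qed

\end{document}
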